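# The Price of Predetermined Weights in the Weighted Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

In spatial regression, covariates can be ordered by distance from the target, and the weighted Lasso uses this order through weights fixed in advance. Suppose that $s\le k$ coefficients are nonzero and that they lie among the first $m$ covariates. We ask how close a single weight vector can come to the benchmark squared error $s\log(em/s)/n$ for all $s$ and $m$. We show that every weight vector loses a factor of at least $(2/e-o(1))\log k/\log\log k$, even if an oracle picks the penalty parameter after seeing the data and the truth. This holds under Gaussian noise for every standardized design, provided its upper sparse eigenvalue and $\log n$ are $k^{o(1/\log\log k)}$. Explicit, very slowly growing weights attain the bound, including the constant $2/e$, when a restricted eigenvalue tends to one. On well-conditioned designs, weights proportional to planar distance have worst-case error of order $\sqrt{sm}/n$ for large $m\le k$. Raising the distance to a power that depends on $m/s$ restores the benchmark rate.

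## Introduction

Regression problems in climate science often come with a natural order on the covariates. He et al. (2019) predict land temperature from sea surface temperature (SST) using a weighted Lasso, with each ocean location penalized in proportion to its distance from the land target. If the relevant locations are among the $m$ nearest, their theorem bounds the squared error by a multiple of

$$\frac1n\left(m+\frac{\|w_{1:m}\|_2^2\log p}{w_{m+1}^2}\right).$$

On a planar grid the $j$th nearest location has weight $w_j\asymp\sqrt j$, and the bound is of order $m\log p/n$. It does not improve when only $s\ll m$ locations matter.

If $s$ and $m$ were known, the minimax rate on a well-conditioned design would be $s\log(em/s)/n$ (Raskutti, Wainwright, and Yu 2011; Bellec, Lecué, and Tsybakov 2018). But the weights are chosen before one knows whether the signal is a filled coastal patch ($s=m$) or a small remote region ($s\ll m$). Only the penalty parameter is tuned afterwards. We study how much of the gap can be closed by a better analysis, better weights or better tuning.

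We make three contributions, all under Gaussian noise and with sparsity at most $k$.

1. We prove a trade-off that binds all weights. If the error on every filled patch of size $m\le k$ is at most $Cm/n$, then the error on some remote region of size $s$ is at least $Cs(k/s)^{(2/e-o(1))/C}/n$. This requires a bound on an upper sparse eigenvalue, and $C$ and $s$ in the ranges of Theorem 1.
2. We deduce that all weights lose a factor $(2/e-o(1))\log k/\log\log k$ against the benchmark, if that eigenvalue and $\log n$ are $k^{o(1/\log\log k)}$. We construct weights that attain this factor when a restricted eigenvalue tends to one.
3. For planar distance weights and $m\le k$, we improve $m\log p/n$ to $\sqrt{sm}/n$, which is tight up to the eigenvalue constants once $sm$ is large enough. Under the restricted eigenvalue condition, a suitably chosen exponent on the distance attains the benchmark.

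**Organization of the paper:** After reviewing related work, we state the bounds. We then prove the lower bounds, construct the optimal weights, and analyze distance weights.

## Related work

Upper bounds for the weighted Lasso grew out of the adaptive Lasso (Zou 2006; van de Geer, Bühlmann, and Zhou 2011). In compressed sensing, weights have been optimized for one known sparsity profile (Khajehnejad et al. 2011; Flinth 2016). Growing weights have been analyzed under weighted sparsity (Rauhut and Ward 2016; Bah and Ward 2016). Our question differs in that one weight vector must serve all profiles.

Stokell and Shah (2022) point out that reweighting can hurt when an ordering is uninformative, and they tune a truncation point along with the penalty. Zou (2006) and Peterson and Cavanaugh (2022) tune an exponent in the weights. The idea of a second tuning parameter is therefore not ours. We quantify the cost of doing without it.

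The closest lower bound technique is that of Bellec (2018). He bounds prediction error from below by a *noise barrier* for small penalties and a *large signal bias* for large ones, and he also covers data-driven tuning. Our Lemmas 1 and 2 follow this division. Lemma 2 needs a different argument, because we require the sharp constant in estimation error, for correlated columns and all large penalties at once.

Lecué and Shang (2026) determine the Lasso error up to constants, for a given penalty in a wide range and Gaussian designs with diagonal covariance. After rescaling, this covers the weighted Lasso with independent covariates and given weights. Zhang, Wainwright, and Jordan (2017), Kelner et al. (2021) and Pathak and Ma (2024) prove that Lasso-type estimators are suboptimal on specially constructed, ill-conditioned designs. The obstruction we find is present even for orthonormal designs. To our knowledge, neither its order nor its constant was known.

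## Estimation Error Bounds for Predetermined Weights

Let $y=X\theta^*+\epsilon$ with $\epsilon\sim N(0,I_n)$. The design $X\in\mathbb R^{n\times p}$ is fixed, and every column has norm $\sqrt n$. We write $\|\cdot\|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. The weighted Lasso is

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \frac1{2n}\|y-X\theta\|^2+\lambda\sum_{j=1}^p w_j|\theta_j|. \tag{1}$$

The weights are positive. They may depend on $X$ but not on $y$, and they need not be monotone. We consider minimizers with at most $n$ nonzero entries. One always exists, and for generic designs it is the only minimizer (Tibshirani 2013).

Let $\Theta(s,m)$ be the set of vectors with at most $s$ nonzero entries, all in $[m]$. Define

$$\mathcal R_w(s,m)=\sup_{\theta^*\in\Theta(s,m)}\operatorname{median}\Big(\inf_{\lambda>0}\ n\|\hat\theta-\theta^*\|^2\Big),$$

where the infimum also runs over the minimizers. The infimum is inside the median, so a lower bound on $\mathcal R_w$ applies to every tuning rule, including validation. For a sparsity budget $k\le\min(n,p)$, the *price* of $w$ is

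$$\Pi_k(w)=\max_{1\le s\le k,\ s\le m\le p}\ \frac{\mathcal R_w(s,m)}{s\log(em/s)}.$$

Limits refer to sequences of problems with $k\to\infty$.

**Assumptions:** The lower bounds use only the first condition below, and the upper bounds use only the second.

1. *Upper sparse eigenvalue.* $\|Xv\|^2\le\Lambda n\|v\|^2$ whenever $v$ has at most $2n$ nonzero entries. Necessarily $\Lambda\ge1$, and $\Lambda$ may always be enlarged.
2. *Restricted eigenvalue.* $\|Xv\|^2\ge\kappa n\|v\|^2$ whenever $\|v\|_1^2\le K\|v\|^2$, where $\kappa>0$ and $K=k\log^2(ep)$.

**Theorem 1.** *Let Assumption 1 hold with $\Lambda\ge\log n$. Let $C>0$ and the integer $s\in[\Lambda^{10},k]$ satisfy $C/\log\Lambda\to\infty$ and $\log(k/s)/C\to\infty$.*

*(a) Uniformly over all weights with $\mathcal R_w(m,m)\le Cm$ for every $m\le k$,*

$$\mathcal R_w(s,k)\ge Cs\,(k/s)^{(2/e-o(1))/C}.$$

*(b) Under Assumption 2, the weights $w_j=j^{1/(eC)}$ satisfy, uniformly in $s'\le m\le k$,*

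$$\mathcal R_w(s',m)\le(1+o(1))\,\kappa^{-2}\,Cs'\,(m/s')^{2/(eC)}.$$

**Theorem 2.** *(a) If Assumption 1 holds with $\Lambda\ge\log n$ and $\log\Lambda=o(\log k/\log\log k)$, then*

$$\inf_w\Pi_k(w)\ge\Big(\frac2e-o(1)\Big)\frac{\log k}{\log\log k}.$$

*(b) Let $\alpha>0$ solve $e\alpha k^\alpha=1$, so that $\alpha\sim\log\log k/\log k$. Set*

$$(w_j^\star)^2=\begin{cases}j^\alpha,& j\le ke^{1/\alpha},\\ \log(j/k),& j>ke^{1/\alpha}.\end{cases}$$

*Under Assumption 2,*

$$\Pi_k(w^\star)\le\kappa^{-2}\Big(\frac2e+o(1)\Big)\frac{\log k}{\log\log k}.$$

**Theorem 3.** *Fix $\gamma,c_1,c_2>0$ and suppose $c_1j^\gamma\le w_j\le c_2j^\gamma$ for all $j$. Put $\psi=s(m/s)^{2\gamma/(1+2\gamma)}$ and $\ell=\log(em/s)$. There is $c=c(\gamma,c_1,c_2)$ such that the following hold for $k\ge c$.*

*(a) Under Assumption 2, $\mathcal R_w(s,m)\le c\psi/\kappa^2$ for $s\le m\le k$.*

*(b) Under Assumption 1, $\mathcal R_w(s,m)\ge\psi/(c\Lambda^2)$ for $s\le m\le k$ with $\psi\ge c\Lambda$.*

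*(c) Under Assumption 2, for $s\le k$ and $s\le m\le p$, the weights $w_j^\beta$ with $\beta=1/(2\gamma\ell)$ satisfy*

$$\mathcal R_{w^\beta}(s,m)\le\kappa^{-2}(2+c\ell^{-1/4})\,s\ell.$$

**Remark 1.** Suppose the rows of $X$, before standardization, are independent copies of $\Sigma^{1/2}\xi$. Here $\xi$ is isotropic with bounded sub-Gaussian norm, and $\Sigma$ has unit diagonal and bounded operator norm. Let $n/(k\log^3p)\to\infty$. By the matrix deviation inequality (Vershynin 2018, Theorem 9.1.1), the assumptions hold with probability tending to one, with $\Lambda=O(\log(2+p/n))$ and $\kappa=\lambda_{\min}(\Sigma)-o(1)$. For $\Sigma=I$, and $n$ and $p$ polynomial in $k$, Theorem 2 therefore gives

$$\inf_w\Pi_k(w)\sim\frac2e\cdot\frac{\log k}{\log\log k}.$$

**Remark 2.** The ordinary Lasso has price at most $(2+o(1))\kappa^{-2}\log p$, by Lemma 3 below with $r_j=\rho=\sqrt{2\log p}$ and $N=s$. Suppose that Theorem 2(a) applies, $\kappa$ is bounded below, and $p$ is polynomial in $k$. Then no weights improve on this price by more than a factor $O(\log\log k)$.

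**Remark 3.** The benchmark equals $m$ at $s=m$, which is the least squares risk on an orthonormal design. One could instead use $s+2s\log(m/s)$, which also has the sharp minimax constant as $m/s\to\infty$ (Donoho et al. 1992). Theorem 2 then holds with the same constant and the same proof.

## Proofs of the Lower Bounds

Put $A=X/\sqrt n$, $G=A^\top A$, $g=A^\top\epsilon$, $u=\sqrt n(\hat\theta-\theta^*)$ and $\tau=\sqrt n\lambda$. The optimality conditions for (1) are

$$g-Gu=z,\qquad |z_j|\le\tau w_j,\qquad z_j=\tau w_j\operatorname{sign}(\hat\theta_j)\ \text{ if }\hat\theta_j\ne0. \tag{2}$$

Assumption 1 is in force throughout this section. If $\theta^*$ is $k$-sparse, then $u$ is $2n$-sparse. Hence, for every $I\subseteq[k]$ and every $i$,

$$\|(Gu)_I\|\le\Lambda\|u\|,\qquad \sum_{j\in I}G_{ij}^2\le\Lambda. \tag{3}$$

Let $w_1^\uparrow\le\dots\le w_k^\uparrow$ be the first $k$ weights in increasing order, and let $Z\sim N(0,1)$.

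### Small penalties

**Lemma 1.** *Let $T>0$, $M\in[k]$ and $q=\mathbb P(|Z|>T+1)$. With probability at least $1-4\Lambda/(Mq)$, every $k$-sparse $\theta^*$ and every $\tau\le T/w_M^\uparrow$ give $\|u\|^2\ge Mq/(2\Lambda^2)$.*

*Proof.* Let $I\subseteq[k]$ index the $M$ smallest weights. Let $Q$ count the $j\in I$ with $|g_j|>T+1$, so that $\mathbb EQ=Mq$.

The indicator of $\{|x|>T+1\}$ is even, so its Hermite expansion has only even terms. By Mehler's formula, the $i$th and $j$th indicators have covariance at most $G_{ij}^2q$. By (3), $\operatorname{Var}Q\le\Lambda Mq$. Chebyshev's inequality gives $Q\ge Mq/2$ with the stated probability.

Each counted index has $|(Gu)_j|\ge1$ by (2). Thus $Q\le\Lambda^2\|u\|^2$ by (3). ∎

### Large penalties

Bounding the shrinkage bias directly through (3) would lose a factor $\Lambda^2$, which can exceed the whole effect we want to measure. Instead, we compare two signals that have nearly opposite signs and nearly the same oracle penalty.

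**Lemma 2.** *For every $\delta\in(0,1)$ there is $\Lambda_0$ such that the following holds when $\Lambda\ge\max(\Lambda_0,\log n)$. Let $S\subseteq[k]$ have size $s\ge\Lambda^{10}$, and suppose $\tau_0w_j\ge b\ge1$ on $S$. Then some $\theta^*$ supported in $S$ satisfies, with probability at least $1-4/\Lambda$,*

$$\|u\|^2\ge(1-\delta)sb^2\qquad\text{for all }\tau\ge\tau_0.$$

*Proof.* Rescale the weights so that $\tau_0=1$. In this proof, $o(1)$ denotes a function of $\Lambda$ alone that vanishes as $\Lambda\to\infty$. By Markov's inequality, the event

$$\mathcal E=\{\|g_S\|\le\Lambda\sqrt s,\ \|\epsilon\|^2\le\Lambda n\}$$

has probability at least $1-2/\Lambda$.

For $J\subseteq S$ and $\sigma\in\{\pm1\}^J$, let $\theta^\sigma=2b\sqrt{s/n}\,\sigma$ and $v_\sigma=(w_j\sigma_j)_{j\in J}$, both extended by zero. If $\theta^*=\theta^\sigma$ and $\|u\|\le b\sqrt s$, then $\hat\theta$ has signs $\sigma$ on $J$. On $\mathcal E$, (2) and (3) then give

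$$z_J=\tau v_\sigma,\qquad \tau\|w_J\|\le2\Lambda b\sqrt s. \tag{4}$$

*Step 1: very large weights.* Suppose at least $s/\Lambda$ weights in $S$ exceed $\Lambda^2b$, and let $J$ index them. Then $\|w_J\|\ge\Lambda^{3/2}b\sqrt s$, which contradicts (4) for $\tau\ge1$ and $\Lambda>4$. In this case any $\theta^\sigma$ proves the lemma.

Otherwise, take $J=\{j\in S:w_j\le\Lambda^2b\}$ and put $W=\|w_J\|$. Then $W^2\ge(1-1/\Lambda)sb^2$.

Fix $\epsilon\in\mathcal E$. Call $\sigma$ *good* if, for $\theta^*=\theta^\sigma$, some $\tau\ge1$ and some minimizer give $\|u\|^2\le(1-\delta)sb^2$. We claim that at most a fraction $2/\Lambda$ of the sign vectors are good. By Fubini's theorem, some $\sigma$ is then good with probability at most $4/\Lambda$ over $\epsilon$, which proves the lemma.

Suppose the claim fails, and fix a witness $(\tau,u,z)$ for each good $\sigma$.

*Step 2: bounds on the witnesses.* By (4), $\tau\in[1,3\Lambda]$. Put $B(u)=\sum_{j\notin J}w_j|u_j|$. We have $\langle z,u\rangle=\langle\epsilon,Au\rangle-\|Au\|^2\le\|\epsilon\|^2/4$. Therefore

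$$0\le B(u)\le\tau B(u)=\langle z,u\rangle-\langle z_J,u_J\rangle\le\frac{\Lambda n}4+2\Lambda sb^2\le3\Lambda nsb^2. \tag{5}$$

For uniform $\sigma$, the variable $\|Av_\sigma\|^2$ has mean $W^2$. By (3), its variance is

$$2\sum_{i\ne j\in J}G_{ij}^2w_i^2w_j^2\le2\Lambda^5b^2W^2\le4\Lambda^{-5}W^4.$$

By Chebyshev's inequality, all but a fraction $1/\Lambda$ of the sign vectors satisfy

$$\|Av_\sigma\|^2\le(1+1/\Lambda)W^2. \tag{6}$$

*Step 3: a nearly opposite pair.* Cut $[1,3\Lambda]$ into at most $9\Lambda^3n$ intervals of length at most $1/(3\Lambda^2n)$. By pigeonhole, there is a set $\mathcal C$ of good sign vectors that satisfy (6), have their $\tau$ in one interval, and make up a fraction $\mu\ge1/(9\Lambda^4n)$ of the cube. Since $\log n\le\Lambda$, we have $\log(1/\mu)\le2\Lambda$ for large $\Lambda$.

Two subsets of $\{\pm1\}^J$ of measure $\mu$ lie within Hamming distance $\sqrt{2|J|\log(1/\mu)}$ of each other. This follows by applying both tails of the bounded differences inequality (McDiarmid 1989) to the distance from one of them. Applied to $\mathcal C$ and $-\mathcal C$, it yields $\sigma,\sigma'\in\mathcal C$ that agree in at most $2\sqrt{\Lambda s}$ coordinates. These coordinates contribute at most $2\Lambda^{9/2}b^2\sqrt s\le2\Lambda^{-1/2}sb^2$ to $W^2$.

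Mark the witness of $\sigma'$ with primes, and put $x=\tau v_\sigma-\tau'v_{\sigma'}$. The coordinates where the signs disagree give $\|x\|\ge(1-o(1))(\tau+\tau')W$. By (6), $\|Ax\|\le(1+o(1))(\tau+\tau')W$. Hence

$$\|x\|\ge(2-o(1))b\sqrt s,\qquad \|Ax\|\le(1+o(1))\|x\|. \tag{7}$$

*Step 4: the noise cancels.* Put $d=u-u'$. By (2) and (4), $Gd=-(z-z')$ and $(z-z')_J=x$. Thus $\|x\|^2=-\langle Ax,Ad\rangle$, and (7) gives

$$\|Ad\|\ge(1-o(1))\|x\|.$$

For $j\notin J$ both signals vanish, so (2) implies $(z_j-z_j')d_j\ge w_j(\tau-\tau')(|u_j|-|u_j'|)$. Together with (5) and the bound on $|\tau-\tau'|$, this gives

$$\|Ad\|^2=-\langle z-z',d\rangle\le\|x\|\|d\|+|\tau-\tau'|\,|B(u)-B(u')|\le\|x\|\|d\|+\frac{sb^2}{\Lambda}.$$

The last two displays and (7) yield $\|d\|\ge(2-o(1))b\sqrt s$. But both sign vectors are good, so $\|d\|\le2\sqrt{1-\delta}\,b\sqrt s$. This is a contradiction for large $\Lambda$. ∎

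### Growth of the weights

*Proof of Theorem 1(a).* Fix $\delta\in(0,1/4)$. The claims below hold for large $k$, uniformly in $w$. Put

$$T=\sqrt{eC},\qquad q=\mathbb P(|Z|>T+1),\qquad F=\Big\lceil\frac{8\Lambda^2C}{\delta q}\Big\rceil.$$

Since $\Lambda\to\infty$ and $C/\log\Lambda\to\infty$, we have $\log F=(1+o(1))eC/2$.

Let $S\subseteq[m]\subseteq[k]$ with $|S|\ge\Lambda^{10}$ and $w_j\ge a$ on $S$. Let $F\le M\le k$, and suppose $b=Ta/w_M^\uparrow\ge1$. Apply Lemma 1 below $\tau_0=T/w_M^\uparrow$ and Lemma 2 above it. Their failure probabilities tend to zero, so

$$\mathcal R_w(|S|,m)\ge\min\left\{\frac{4CM}{\delta F},\ (1-\delta)\,eC\,|S|\Big(\frac a{w_M^\uparrow}\Big)^2\right\}. \tag{8}$$

*Filled patches force growth.* We claim that

$$\big(w_{Fi}^\uparrow/w_i^\uparrow\big)^2\ge e^{1-3\delta}\qquad\text{for all integers }i\text{ with }\Lambda^{10}\le i\le k/F. \tag{9}$$

Take $m=\lceil i/\delta\rceil\le2i/\delta\le k$. Form $S$ from $[m]$ by deleting the $i-1$ indices of smallest weight. Then $|S|\ge(1-\delta)m\ge i$, and we may take $a=w_i^\uparrow$. Let $M=Fi$.

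If $b<1$, the left side of (9) exceeds $eC$, and the claim holds. Otherwise (8) applies. Its first term is at least $2Cm$, while its left side is at most $\mathcal R_w(m,m)\le Cm$. So the second term is at most $Cm$. This gives $(w_{Fi}^\uparrow/w_i^\uparrow)^2\ge e(1-\delta)^2\ge e^{1-3\delta}$.

*Growth harms a remote region.* Put

$$H=(k/s)^{2(1-4\delta)/(eC)},\qquad M=\lceil FsH\rceil,\qquad \nu=\Big\lfloor\frac{\log(k/(2M))}{\log F}\Big\rfloor.$$

Both $\log F$ and $\log H$ are $o(\log(k/s))$. Hence $\nu=(2/e-o(1))\log(k/s)/C\to\infty$.

Let $S$ index the $s$ largest weights in $[k]$. Since $s\le k/2$ and $F^\nu M\le k/2$, we may take $a=w^\uparrow_{F^\nu M}$. Applying (9) $\nu$ times gives

$$(a/w_M^\uparrow)^2\ge e^{(1-3\delta)\nu}\ge H.$$

In particular $b\ge1$, and (8) gives $\mathcal R_w(s,k)\ge CsH$. Since $\delta$ is arbitrary, the result follows. ∎

The choice of $T$ explains the constant. With $T^2=xC$, the squared weights must grow by a factor of about $x$ whenever the rank grows by a factor of about $e^{xC/2}$. The resulting exponent $2\log x/(xC)$ is largest at $x=e$.

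*Proof of Theorem 2(a).* Write $L=\log k$ and fix $c_0\in(0,2/e)$. Suppose that along a subsequence some weights satisfy $\Pi_k(w)\le C=c_0L/\log L$. Then $\mathcal R_w(m,m)\le Cm$ for all $m\le k$. Theorem 1(a) applies with $s=\lceil\Lambda^{10}\rceil=k^{o(1)}$ and gives

$$\mathcal R_w(s,k)\ge Cs\,L^{2/(ec_0)-o(1)}.$$

The bound on the price gives $\mathcal R_w(s,k)\le Cs(1+L)$. Since $2/(ec_0)>1$, the two are incompatible. ∎

## Weights That Attain the Bounds

The next lemma uses the standard device of bounding the distance from the noise to the subdifferential (Chandrasekaran et al. 2012). Its penalty parameter is deterministic.

**Lemma 3.** *Let Assumption 2 hold, let $N\ge s$ be an integer, and let $\rho>0$. Suppose $r$ is a positive multiple of $w$ with*

$$r_j^2\ge\max\{\rho^2,\ 2\log(j/N)\}\qquad\text{for all }j>N.$$

*Put*

$$D=(1+2/\rho)\sqrt s\,\max_{j\le m}r_j+2\sqrt{(8+\rho)N}.$$

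*If $D^2\le K$, then $\mathcal R_w(s,m)\le D^2/\kappa^2$.*

*Proof.* Choose $\tau$ so that $t_j=\tau w_j$ equals $(1+2/\rho)r_j$. Let $S$ be the support of $\theta^*\in\Theta(s,m)$. Put $h_j=|g_j|+1$ on $S$, and $h_j=(|g_j|+1-t_j)_+$ elsewhere. By (2), $\|Au\|^2=\langle g-z,u\rangle$, and hence

$$\|Au\|^2+\|u\|_1\le(\|t_S\|+\|h\|)\,\|u\|. \tag{10}$$

There are at most $2N$ indices in $S\cup[N]$, and each has $\mathbb Eh_j^2\le4$. For any other index, $t_j-1\ge(1+1/\rho)r_j$. Since $\mathbb E(|Z|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$, such an index has $\mathbb Eh_j^2\le(N/j)^{1+2/\rho}$. These terms sum to at most $N\rho/2$. Thus $\mathbb E\|h\|^2\le(8+\rho)N$.

By Markov's inequality, $\|t_S\|+\|h\|\le D$ with probability at least $3/4$. On this event, (10) gives $\|u\|_1\le\sqrt K\|u\|$. Assumption 2 and (10) then give $\kappa\|u\|^2\le D\|u\|$. ∎

*Proof of Theorem 1(b).* Take $N=s'$, $\rho=\sqrt C$ and $r_j^2=C(j/s')^{2/(eC)}$. The inequality $e^x\ge ex$ gives $r_j^2\ge2\log(j/s')$. Since $C\to\infty$,

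$$D^2=(1+o(1))\,Cs'(m/s')^{2/(eC)}\le(1+o(1))\,Ck.$$

This is at most $K$ because $C=o(\log k)$, so Lemma 3 applies. ∎

*Proof of Theorem 2(b).* Let $x_0=\log k+1/\alpha$. Define $f(x)=e^{\alpha x}$ on $[0,x_0]$, and $f(x)=x-\log k$ for $x>x_0$. Then $(w_j^\star)^2=f(\log j)$. By the choice of $\alpha$, both pieces have value $1/\alpha$ and slope $1$ at $x_0$. So $f$ is convex and increasing, with $f\ge1$ and $f'\le1$.

Given $s\le k$ and $s\le m\le p$, put $C=2/(e\alpha)$ and $a=\log s$. Take

$$N=s,\qquad \rho=\sqrt C,\qquad r_j^2=Cf(\log j)/f(a).$$

The tangent to $f$ at $a+1/\alpha\le x_0$ gives $f(x)\ge e\alpha f(a)(x-a)$. Hence $r_j^2\ge2\log(j/s)$. Monotonicity gives $r_j\ge\rho$ for $j>s$.

Since $f\ge1$ and $f'\le1$, we also have $r_m^2\le C(1+\log(m/s))$. Thus, uniformly in $s$ and $m$,

$$D^2\le(1+o(1))\,Cs\log(em/s).$$

As $C\sim(2/e)\log k/\log\log k$, this is at most $K$ for large $k$. Lemma 3 completes the proof. ∎

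## What Happens with Distance Weights?

On a planar grid, distance weights correspond to $\gamma=1/2$, for which $\psi=\sqrt{sm}$. A penalty that admits about $N$ nearby noise variables shrinks each remote coefficient of $\sqrt n\theta^*$ by about $\sqrt{m/N}$. The total cost $N+sm/N$ is smallest at $N=\sqrt{sm}$. The following proof makes this precise.

*Proof of Theorem 3.* Note that $s\le\psi\le m$ and $s(m/\psi)^{2\gamma}=\psi$. Implied constants depend only on $\gamma,c_1,c_2$.

(a) Take $N=\lceil\psi\rceil$, $\rho=\gamma^{-1/2}$ and $r_j=w_j/(c_1\sqrt\gamma N^\gamma)$. For $j>N$,

$$r_j^2\ge(j/N)^{2\gamma}/\gamma\ge\max\{\rho^2,2\log(j/N)\}.$$

Moreover $D^2=O(\psi)=O(k)$, which is at most $K$ for large $k$. Apply Lemma 3.

(b) Let $S$ consist of the last $\lceil s/2\rceil$ indices of $[m]$, all of which exceed $m/2$. Let $\theta_j^*=2\sqrt{\psi/n}$ on $S$, and zero elsewhere. Take $M=\lceil\psi\rceil$, so that $w_M^\uparrow\le c_2(2\psi)^\gamma$. Set $T=4^{1+\gamma}\sqrt2\,c_2/c_1$, and let $q$ be as in Lemma 1.

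If $\psi\ge36\Lambda/q$, Lemma 1 shows that, with probability at least $8/9$, we have $\|u\|^2\ge q\psi/(2\Lambda^2)$ for all $\tau\le T/w_M^\uparrow$.

For larger $\tau$ we have $\tau\|w_S\|\ge4\sqrt\psi$. Also $\|g_S\|\le3\sqrt\psi$ with probability at least $8/9$. Either $\|u\|>\sqrt\psi$, or $\hat\theta$ is positive on $S$. In the second case, (2) and (3) give

$$\Lambda\|u\|\ge\tau\|w_S\|-\|g_S\|\ge\sqrt\psi.$$

The two events hold together with probability at least $7/9$, which bounds the median.

(c) Take $N=s$, $\rho^2=2\ell/e$ and $r_j=\sqrt{2\ell}\,\big(w_j/(c_1m^\gamma)\big)^\beta$. By $e^x\ge1+x$,

$$r_j^2\ge2\ell(j/m)^{1/\ell}\ge2\ell+2\log(j/m)\ge2\log(j/s).$$

For $j>s$ we have $(j/m)^{1/\ell}\ge1/e$, so $r_j\ge\rho$. Finally, $\max_{j\le m}r_j^2\le2\ell(c_2/c_1)^{1/(\gamma\ell)}=2\ell+O(1)$. Hence $D^2\le(2+O(\ell^{-1/4}))s\ell$, which is at most $K$ for large $k$. Apply Lemma 3. ∎

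## Conclusions

Under the stated eigenvalue conditions, the bound of He et al. (2019) can be improved in three stages. A sharper analysis of planar distance weights gives $\sqrt{sm}/n$ for $m\le k$. The best predetermined weights come within a factor $(2/e+o(1))\log k/\log\log k$ of $s\log(em/s)/n$ when $\kappa\to1$, and no rule for choosing $\lambda$ lowers that factor. Allowing the exponent of the distance to vary reduces it to a constant.

Our upper bounds use tuning parameters that depend on $s$, and in Theorem 3 also on $m$. We have not analyzed their selection from data. The constant $2/e$ is asymptotic, and we make no empirical claim about SST data. The lower bound in Theorem 2 allows correlated covariates, but it does not cover long-range dependence strong enough to make $\Lambda$ a power of $k$. That case remains open.
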